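\documentclass[smallextended,envcountsect]{svjour3}

\smartqed
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{A Direct Convergence Proof for the Minimum-Time Interception of a Moving Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\institute{}

\maketitle

\begin{abstract}
    Buzikov computes the minimum time needed to intercept a target with a known Lipschitz trajectory by iterating a function called the best universal lower estimator. His main theorem asserts that the iterates always converge to the correct value. It is proved by expressing the estimator through the distance to the reachable set and comparing it with a slower root-finding method. We give a proof of a few lines that needs neither the expression nor the comparison. The only property of the plant that it uses is that the time--position pairs at which capture is possible form a closed set. Under this assumption the theorem holds in any metric space and without a bound on the speed of the plant. Convergence of the slower method becomes a special case. We also give short proofs of the formula for the step and of its maximality, and we treat an accelerating plant and lateral interception by a Dubins car as examples.
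\end{abstract}

\section{Introduction}\label{sec:introduction}

A controlled plant can intercept a target at a given moment exactly when the target is within the capture radius of the plant's reachable set. The minimum interception time is the first such moment. The target may come within reach and leave again many times, so a general-purpose equation solver can return a later moment or none. A reliable method must advance in time without passing the first opportunity and without stalling before it.

This problem has been studied for particular plants, including the Dubins car~\cite{BG,Zheng} and a runner with a speed limit~\cite{SD}. Methods for linear systems are surveyed in~\cite{BM}. Buzikov~\cite{Buzikov} treats a general plant of bounded speed and an arbitrary Lipschitz target. His algorithm reads the current position of the target and jumps to the earliest time $T$ at which some target passing through that position could be caught. The main theorem~\cite[Theorem~3.3]{Buzikov} says that these times converge to the minimum interception time, finite or infinite.

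The proof in~\cite{Buzikov} rests on six lemmas and an auxiliary theorem. It characterizes $T$ as the least root of a scalar equation, bounds this root from below by an explicit estimator $\tau$, proves convergence for $\tau$, and transfers the conclusion to $T$. The iteration of $\tau$ is a classical way to find the first zero of a Lipschitz function; see~\cite{Chernousko,Sukharev,AG}, and~\cite{Galantai} for continuous functions. It is known as sphere tracing in computer graphics~\cite{Hart} and as conservative advancement in collision detection~\cite{Mirtich}. Its convergence has a very short proof, recalled for instance in~\cite[Appendix~B.2]{LBP}. The simplest route to Buzikov's theorem that we can assemble from the literature inserts this proof into his scheme. That route still needs the second estimator, the inequality $\tau \leq T$, and the transfer from one estimator to the other.

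We remove these three steps. By definition, each jump of the algorithm ends arbitrarily near the capture time of some hypothetical target. If the iterates have a finite limit, the hypothetical captures converge to a point on the graph of the actual target. Since a limit of possible captures is a possible capture, the limit is the interception time. Taking the limit of a monotone sequence of lower bounds is the classical pattern of the works just cited, and hypothetical targets belong to Buzikov's definition. Our contribution is to identify the limit through these targets, without estimating the length of a step. The argument uses fewer hypotheses and reverses the dependence between the two estimators: $\tau$ is itself the best estimator of a one-dimensional problem, so one proof covers both. It also extends the convergence theorem to metric spaces, a direction proposed in~\cite[Section~5]{Buzikov}.

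Section~\ref{sec:problem} states the problem. Section~\ref{sec:closed} defines the estimators and proves the main theorem (Theorem~\ref{th:main}). It then recovers the formula for the step and the maximality of the step, neither of which is needed for convergence. Section~\ref{sec:examples} gives two examples outside the assumptions of~\cite{Buzikov}, and Section~\ref{sec:conclusion} contains closing remarks. No result of~\cite{Buzikov} is used in the proofs.

\section{Problem Formulation}\label{sec:problem}

We keep the setting of~\cite{Buzikov}. Write $\mathbb{R}^+_0 = [0, +\infty)$ and $a_+ = \max(a, 0)$, and let $\inf\varnothing = \min\varnothing = +\infty$. The state $\boldsymbol{x} = (\boldsymbol{y}, \boldsymbol{z})$ of the plant starts from a fixed point and obeys
\begin{equation*}
    \dot{\boldsymbol{y}} = \boldsymbol{f}(\boldsymbol{x}, \boldsymbol{u}), \quad \dot{\boldsymbol{z}} = \boldsymbol{g}(\boldsymbol{x}, \boldsymbol{u}), \quad \lVert \boldsymbol{f} \rVert \leq 1.
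\end{equation*}
Only the component $\boldsymbol{y}$ matters for capture. It takes values in a finite-dimensional normed space $\mathcal{Y}$, whose distance we denote by $d$. Each control $\boldsymbol{u}$ from the nonempty admissible class $\mathcal{A}$ thus produces a $1$-Lipschitz path $\boldsymbol{y}(\cdot; \boldsymbol{u}): \mathbb{R}^+_0 \to \mathcal{Y}$. As in~\cite{Buzikov}, the plant is such that the projected reachable sets $\mathcal{R}(t) = \{\boldsymbol{y}(t; \boldsymbol{u}): \boldsymbol{u} \in \mathcal{A}\}$ are compact.

Fix a speed bound $v \geq 0$ and a capture radius $\ell \geq 0$. A {\it target} is any $v$-Lipschitz map from $\mathbb{R}^+_0$ to $\mathcal{Y}$. Given a target $\boldsymbol{y}_T$, the task is to compute
\begin{equation}\label{eq:problem}
    T^*[\boldsymbol{y}_T] \overset{\mathrm{def}}{=} \inf_{\boldsymbol{u} \in \mathcal{A}} \min\left\{t \geq 0:\: d(\boldsymbol{y}(t; \boldsymbol{u}), \boldsymbol{y}_T(t)) \leq \ell\right\} \in [0, +\infty].
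\end{equation}

\section{Interception by Closed Sets}\label{sec:closed}

The distance from a point $\mathbf{y} \in \mathcal{Y}$ to $\mathcal{R}(t)$ is $\rho(t, \mathbf{y}) = \min_{\boldsymbol{u} \in \mathcal{A}} d(\boldsymbol{y}(t; \boldsymbol{u}), \mathbf{y})$. It satisfies
\begin{equation}\label{eq:lip}
    \lvert \rho(t, \mathbf{y}) - \rho(t', \mathbf{y}') \rvert \leq \lvert t - t' \rvert + d(\mathbf{y}, \mathbf{y}'),
\end{equation}
because every function under the minimum does, by the triangle inequality. Hence the set of possible captures
\begin{equation*}
    \mathcal{K} \overset{\mathrm{def}}{=} \left\{(t, \mathbf{y}) \in \mathbb{R}^+_0 \times \mathcal{Y}:\: \rho(t, \mathbf{y}) \leq \ell\right\}
\end{equation*}
is closed. A pair $(t, \mathbf{y})$ lies in $\mathcal{K}$ exactly when some control brings the plant within distance $\ell$ of $\mathbf{y}$ at time $t$. Therefore~\eqref{eq:problem} reads
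\begin{equation}\label{eq:hit}
    T^*[\boldsymbol{y}_T] = \min\left\{t \geq 0:\: (t, \boldsymbol{y}_T(t)) \in \mathcal{K}\right\}.
\end{equation}

\subsection{Lower Estimators}

The next two definitions are those of~\cite{Buzikov}. There $T$ is written as an infimum, over targets, of first capture times. We merge the two minimizations into one.

\begin{definition}\label{def:estimators}
    The {\it best} and the {\it simple universal lower estimators} are, respectively,
    \begin{align}
        T(t, \mathbf{y}) &\overset{\mathrm{def}}{=} \inf\left\{s \geq t:\: (s, \boldsymbol{\gamma}(s)) \in \mathcal{K} \text{ for a target } \boldsymbol{\gamma} \text{ with } \boldsymbol{\gamma}(t) = \mathbf{y}\right\}, \label{eq:T}\\
        \tau(t, \mathbf{y}) &\overset{\mathrm{def}}{=} t + \frac{(\rho(t, \mathbf{y}) - \ell)_+}{1 + v}. \label{eq:tau}
    \end{align}
\end{definition}

We call a pair $(s, \boldsymbol{\gamma})$ as in~\eqref{eq:T} a {\it witness} for $(t, \mathbf{y})$.

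\begin{definition}\label{def:convergent}
    Let $\theta: \mathbb{R}^+_0 \times \mathcal{Y} \to [0, +\infty]$. Its {\it iterates} for a target $\boldsymbol{y}_T$ are $t_0 = 0$ and $t_{n + 1} = \theta(t_n, \boldsymbol{y}_T(t_n))$, with $t_{n + 1} = +\infty$ if $t_n = +\infty$. The algorithm based on $\theta$ is {\it correctly convergent} if $t_n \to T^*[\boldsymbol{y}_T]$ for every target $\boldsymbol{y}_T$.
\end{definition}

Formulas~\eqref{eq:hit} and~\eqref{eq:T} involve only the distance $d$, the number $v$, and the closed set $\mathcal{K}$. We take them as the definitions of $T^*$ and $T$ whenever these three objects are given, whether or not they come from a plant.

\subsection{Convergence of the Iterative Algorithms}

\begin{theorem}\label{th:main}
    Let $(\mathcal{Y}, d)$ be a metric space, let $v \geq 0$, and let $\mathcal{K} \subset \mathbb{R}^+_0 \times \mathcal{Y}$ be closed. Then the algorithm based on $T$ is correctly convergent. In particular, it is correctly convergent for the problem of Section~\ref{sec:problem}.
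\end{theorem}
\begin{proof}
    Fix a target $\boldsymbol{y}_T$ and write $T^* = T^*[\boldsymbol{y}_T]$. By~\eqref{eq:T}, the iterates do not decrease. If $t_n \leq T^* < +\infty$, then $(T^*, \boldsymbol{y}_T)$ is a witness for $(t_n, \boldsymbol{y}_T(t_n))$, so $t_{n + 1} \leq T^*$. Thus the iterates have a limit $L \leq T^*$, and we are done if $L = +\infty$.

    Otherwise, for each $n \geq 1$ choose a witness $(s_n, \boldsymbol{\gamma}_n)$ for $(t_n, \boldsymbol{y}_T(t_n))$ with $s_n < t_{n + 1} + 1/n$. Then $s_n \to L$. Since $\boldsymbol{\gamma}_n$ and $\boldsymbol{y}_T$ agree at $t_n$,
    \begin{equation*}
        d(\boldsymbol{\gamma}_n(s_n), \boldsymbol{y}_T(L)) \leq v(s_n - t_n) + v(L - t_n) \to 0.
    \end{equation*}
    So the points $(s_n, \boldsymbol{\gamma}_n(s_n))$ of the closed set $\mathcal{K}$ converge to $(L, \boldsymbol{y}_T(L))$. This point therefore lies in $\mathcal{K}$, and $T^* \leq L$.\qed
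\end{proof}

This completes the proof of the main theorem of~\cite{Buzikov}, including the cases $\ell = 0$, $v = 0$, and $T^* = +\infty$. Closedness cannot be omitted. For $\mathcal{Y} = \mathbb{R}$, $v = 1$, and $\mathcal{K} = \mathbb{R}^+_0 \times (-\infty, 0)$, the target $\lvert 1 - t \rvert$ is never captured, yet $t_n = 1$ for all $n \geq 1$.

The other convergence result of~\cite{Buzikov}, on which the original proof was based, is a special case of Theorem~\ref{th:main}.

\begin{corollary}\label{cor:tau}
    For the problem of Section~\ref{sec:problem}, the algorithm based on $\tau$ is correctly convergent.
\end{corollary}
\begin{proof}
    Apply Theorem~\ref{th:main} to the space $\mathbb{R}$, the speed bound $1 + v$, and the closed set $\mathbb{R}^+_0 \times (-\infty, \ell]$. The fastest way to reach this set is to descend at full speed, so the best estimator is $(t, r) \mapsto t + (r - \ell)_+/(1 + v)$. By~\eqref{eq:lip}, the function $t \mapsto \rho(t, \boldsymbol{y}_T(t))$ is a target for this scalar problem. Its interception time is $T^*[\boldsymbol{y}_T]$, and its iterates are those of $\tau$ for $\boldsymbol{y}_T$.\qed
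\end{proof}

\subsection{Size of the Step}

Two further claims accompany the main theorem in~\cite{Buzikov}: the step can be computed from $\rho$, and it cannot be enlarged. For the first, we use straight-line targets, as Buzikov does.

\begin{theorem}\label{th:formula}
    For the problem of Section~\ref{sec:problem} and all $t \geq 0$, $\mathbf{y} \in \mathcal{Y}$,
    \begin{equation}\label{eq:formula}
        \tau(t, \mathbf{y}) \leq T(t, \mathbf{y}) = \min\left\{s \geq t:\: \rho(s, \mathbf{y}) \leq \ell + v(s - t)\right\}.
    \end{equation}
    If $\rho(t, \mathbf{y}) \geq \ell$, the inequality inside the braces may be replaced by an equality.
\end{theorem}
\begin{proof}
    Let $S$ be the closed set in~\eqref{eq:formula}. If $(s, \boldsymbol{\gamma})$ is a witness for $(t, \mathbf{y})$, then
    \begin{equation*}
        \rho(s, \mathbf{y}) \leq \rho(s, \boldsymbol{\gamma}(s)) + d(\boldsymbol{\gamma}(s), \mathbf{y}) \leq \ell + v(s - t),
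    \end{equation*}
    so $s \in S$. Conversely, let $s \in S$, and let $\mathbf{p}$ be a point of $\mathcal{R}(s)$ nearest to $\mathbf{y}$. Let $\boldsymbol{\gamma}$ rest at $\mathbf{y}$ until time $t$, then move straight towards $\mathbf{p}$ at speed $v$, and stop on arrival. Then $d(\boldsymbol{\gamma}(s), \mathbf{p}) = (\rho(s, \mathbf{y}) - v(s - t))_+ \leq \ell$, so $(s, \boldsymbol{\gamma})$ is a witness. Hence $T(t, \mathbf{y}) = \min S$.

    For $s \in S$, inequality~\eqref{eq:lip} gives $\rho(t, \mathbf{y}) \leq \ell + (1 + v)(s - t)$, that is, $\tau(t, \mathbf{y}) \leq s$. Finally, by the intermediate value theorem, a continuous function that is nonnegative at $t$ takes its first nonpositive value on $[t, +\infty)$, if any, at a zero. Apply this to $s \mapsto \rho(s, \mathbf{y}) - \ell - v(s - t)$.\qed
\end{proof}

The last observation also applies to $\rho(\cdot, \boldsymbol{y}_T(\cdot)) - \ell$. If this function is nonnegative at $0$, then $T^*[\boldsymbol{y}_T]$ is its least zero, or $+\infty$ if it has none. This is~\cite[Theorem~3.1]{Buzikov}.

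Theorem~\ref{th:formula} justifies the names in Definition~\ref{def:estimators}. A {\it universal lower estimator} is a function $\theta$ with the following properties. On $\mathcal{K}$, it equals $t$. Outside $\mathcal{K}$, it exceeds $t$, and no target passing through $(t, \mathbf{y})$ can be captured during $[t, \theta(t, \mathbf{y}))$.\footnote{The restriction to targets passing through $(t, \mathbf{y})$ is left implicit in~\cite[Definition~3.1]{Buzikov}.} By~\eqref{eq:T}, the last property means precisely that $\theta(t, \mathbf{y}) \leq T(t, \mathbf{y})$. By~\eqref{eq:formula}, we have $\tau = T = t$ on $\mathcal{K}$ and $t < \tau \leq T$ elsewhere. So both functions are universal lower estimators, and $T$ is the largest one.

We next show that a longer step destroys correct convergence, and that shorter steps cannot pay off later. The proof is the usual adversary argument of optimal search theory (cf.~\cite{Sukharev}): the input is changed where the algorithm has not yet looked.

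\begin{theorem}\label{th:maximal}
    Under the assumptions of Theorem~\ref{th:main}, suppose that $\theta(t, \mathbf{y}) \geq t$ for all $(t, \mathbf{y})$ and that the algorithm based on $\theta$ is correctly convergent. Let $a_n$ and $t_n$ be the iterates of $\theta$ and $T$ for the same target $\boldsymbol{y}_T$. Then $a_{n + 1} \leq T(a_n, \boldsymbol{y}_T(a_n))$ whenever $a_n$ is finite, and $a_n \leq t_n$ for all $n$.
\end{theorem}
\begin{proof}
    Let $a_n \leq t < +\infty$, and let $(s, \boldsymbol{\gamma})$ be a witness for $(t, \boldsymbol{y}_T(t))$. The path that follows $\boldsymbol{y}_T$ up to time $t$ and $\boldsymbol{\gamma}$ afterwards is a target with interception time at most $s$. Since $a_0 \leq \dots \leq a_n \leq t$, the iterates of $\theta$ for this target begin with $a_0, \dots, a_{n + 1}$. They do not decrease and converge to its interception time, so $a_{n + 1} \leq s$. Hence $a_{n + 1} \leq T(t, \boldsymbol{y}_T(t))$. Taking $t = a_n$ gives the first claim. Taking $t = t_n$ gives the second by induction, the case $t_n = +\infty$ being trivial.\qed
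\end{proof}

In computations, one takes $\ell > 0$, $\varepsilon > 0$ and stops as soon as $\rho(t_n, \boldsymbol{y}_T(t_n)) \leq \ell(1 + \varepsilon)$~\cite[Algorithm~1]{Buzikov}. If $T^*[\boldsymbol{y}_T]$ is finite, this happens after finitely many steps with either estimator, because the left-hand side converges to a number not exceeding $\ell$.

\section{Examples}\label{sec:examples}

The first example has no uniform bound on the speed of the plant. In the second, $\mathcal{Y}$ is not a normed space.

\subsection{Isotropic Rocket without Drag}

Let $\mathcal{Y}$ be the Euclidean plane, and let the plant start at rest from the origin with $\ddot{\boldsymbol{y}} = \boldsymbol{u}$, $\lVert \boldsymbol{u} \rVert \leq 1$. Then $\mathcal{R}(t)$ is the closed disk of radius $t^2/2$ about the origin. The set $\mathcal{K} = \{(t, \mathbf{y}): \lVert \mathbf{y} \rVert \leq \ell + t^2/2\}$ is closed, so Theorem~\ref{th:main} applies.

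At time $s \geq t$, the targets passing through $(t, \mathbf{y})$ fill the disk of radius $v(s - t)$ about $\mathbf{y}$. One of them can be captured at that time exactly when $\lVert \mathbf{y} \rVert \leq \ell + s^2/2 + v(s - t)$. For $(t, \mathbf{y}) \notin \mathcal{K}$, this gives
\begin{equation*}
    T(t, \mathbf{y}) = \sqrt{v^2 + 2(\lVert \mathbf{y} \rVert - \ell + vt)} - v.
\end{equation*}
By contrast, no rule $t + c(\rho(t, \mathbf{y}) - \ell)_+$ with a constant $c > 0$ is correctly convergent here. A target resting at distance $\ell + D$ from the origin has interception time $\sqrt{2D}$, and the first iterate $cD$ exceeds this time when $D > 2/c^2$.

\subsection{Lateral Interception by a Dubins Car}

Consider the plant $\dot{x} = \cos\varphi$, $\dot{y} = \sin\varphi$, $\dot{\varphi} = u$ with measurable controls $\lvert u \rvert \leq 1$. In lateral interception, the heading must be matched along with the position. Thus $\mathcal{Y} = \mathbb{R}^2 \times \mathbb{S}$, where $\mathbb{S}$ is the circle. Let $d$ be the larger of the Euclidean distance between positions and the angular distance between headings.

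The reachable sets of a $C^1$ system are compact if the control set is compact, the velocity sets are convex, and the trajectories are uniformly bounded on bounded time intervals~\cite[Theorem~2, pp.~242--244]{LM}. These conditions hold here with $\varphi$ lifted to $\mathbb{R}$, so~\eqref{eq:hit} is the minimum interception time. All paths of the plant are $1$-Lipschitz for $d$. Hence~\eqref{eq:lip} holds and $\mathcal{K}$ is closed. Theorems~\ref{th:main} and~\ref{th:maximal} apply, and the proof of Corollary~\ref{cor:tau} is unchanged. Both algorithms therefore converge to the minimum lateral interception time for every target that is $v$-Lipschitz for $d$. We do not derive an explicit formula for $\rho$ in this case.

\section{Conclusion and Further Work}\label{sec:conclusion}

The convergence of Buzikov's algorithm follows from its definition and the closedness of the set of possible captures (Theorem~\ref{th:main}). The same theorem contains the convergence of the simple estimator (Corollary~\ref{cor:tau}). Among correctly convergent rules of the same form that never step backwards, the best estimator gives the largest lower bound after any number of iterations (Theorem~\ref{th:maximal}). The linear structure of $\mathcal{Y}$ is used only to express the step through the distance to the reachable set (Theorem~\ref{th:formula}).

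Our argument gives no rate of convergence and does not reduce the cost of a step. For lateral interception, an efficient way to evaluate the distance to the three-dimensional reachable set would turn the convergence result into a practical method.

\end{document}
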